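# How Robust Is LIME? Sharp Lipschitz Constants and the Role of the Intercept

Claude

*Autonomous unpublished manuscript*

## Abstract

An explanation is hard to trust if a small change of the input can alter it. Tan and Tian (2023) proved that Lipschitz models have Lipschitz LIME explanations. However, their constant grows like $d^{3/2}$ in the number of features and exponentially as the kernel narrows. In this paper, we remove both dependences and prove matching lower bounds. For $L$-Lipschitz models, the worst-case constant is $\sqrt{2/\pi}\,L\sqrt d/(1+\tau d)$ up to an explicit remainder, where $\tau$ is an effective ridge penalty. For small $\tau$, it therefore rises and then *falls* with $d$. We determine its supremum over $d$ up to a universal factor for all values of the other parameters. We also show that fitting an intercept lowers the optimal dependence on a small ridge penalty $\lambda$ from $\lambda^{-1/2}$ to at most $\log^{3/2}(1/\lambda)$. Finally, we give an explicit bound that holds for every finite sample of masks.

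## 1. Introduction

LIME (Ribeiro et al., 2016) explains a prediction by masking features at random and fitting a weighted linear model to the resulting outputs. Its explanations can differ considerably on nearby inputs (Alvarez-Melis & Jaakkola, 2018), so it is useful to know how much stability a robust model guarantees.

The main theorem of Tan and Tian (2023, Theorem 4.1) gives such guarantees for six explanation methods. Suppose that the model is $L$-Lipschitz and bounded by $R$, and that inputs in $\mathbb R^d$ have norm at most $\beta$. For LIME with kernel width $\sigma$ and ridge penalty $\lambda$, their Lipschitz constant is

$$\mathcal O\!\left(\frac{\sqrt d\,L}{\lambda}+\frac{\beta R(\lambda+d)\sqrt d}{\lambda^2\sigma^2}\,e^{2\beta/\sigma^2}\right).\tag{1}$$

This is the weakest of the six guarantees. It diverges as $d\to\infty$, as $\beta\to\infty$ and as $\lambda\to0$, and it comes with no lower bound. We therefore ask three questions: *(1) What is the true worst-case constant? (2) Which part of LIME is responsible for it? (3) What can be guaranteed with finitely many masks?*

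Our contributions answer them in turn.

- We find the leading term of the worst-case constant, including its numerical factor. We also find the optimal dimension-free bound for all $L,R,\beta,\sigma$ and $\lambda\ge0$ (Theorem 4.1).
- We show that the polynomial dependence on $1/\lambda$ is caused by the absence of an intercept. With an intercept it becomes polylogarithmic, and we determine its exact order (Theorem 4.2).
- For an arbitrary distribution of masks, we prove an explicit bound that implies (1) for all parameter values. It grows like $\sqrt{\log d}$, and this growth is unavoidable (Theorem 4.3).

We do not revisit the other five methods.

## 2. Related Work

**Lipschitz Bounds for Explanations.** The closest result is (1), which to our knowledge is the best previous bound for LIME with binary masks and input-dependent weights. Khan et al. (2022) and Lin et al. (2023) analyze removal-based attributions. The latter obtain $2\sqrt d\,L$ for Shapley, Banzhaf and leave-one-out scores, and treat LIME through limiting cases in which it reduces to such scores. Agarwal et al. (2021) prove a dimension-free bound for C-LIME, a different method that uses additive Gaussian noise.

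**Theory of LIME.** Garreau and von Luxburg (2020) and Garreau and Mardaoui (2021) compute the large-sample limit of LIME, and the former also bound its sensitivity to the model. Tan et al. (2023) study sensitivity to the random seed. We borrow their device of absorbing the kernel into a product distribution on masks, which rescales the penalty.

**Least Squares on the Cube.** The slopes of the best affine fit to a function on the cube are its Banzhaf values (Hammer & Holzman, 1992). Under a product measure they are its weighted Banzhaf values (Marichal & Mathonet, 2011). Our closed form is a ridge version of this fact. We also use Bessel's inequality and the majority function in standard ways (O'Donnell, 2014). What is new here is the sharp analysis of the fit when the input moves the data, the measure and the effective penalty together.

## 3. Preliminary

### 3.1. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\odot$ for the coordinatewise product. The letter $C$ denotes a universal constant that may change between occurrences. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. The parameters satisfy $R,\beta,\sigma>0$ and $L,\lambda\ge0$. Unless stated otherwise, $\mathcal X=\{x\in\mathbb R^d:\|x\|\le\beta\}$, and a model is a function $f:\mathcal X\to[-R,R]$.

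### 3.2. Post-hoc Explanation

**LIME:** We use the formulation for which (1) is proved (Tan & Tian, 2023, Theorem C.10):

$$\phi(x)=\arg\min_{w\in\mathbb R^d}\ \mathbb E_{z\sim\nu}\big[\pi_x(z)\,(f(x\odot z)-w^\top z)^2\big]+\lambda\|w\|^2,\qquad \pi_x(z)=e^{-\|x-x\odot z\|^2/\sigma^2}.$$

The mask distribution $\nu$ is uniform on $\{0,1\}^d$, except in Theorem 4.3.

**LIME with intercept:** Replace $w^\top z$ by $w_0+w^\top z$ and minimize also over the unpenalized scalar $w_0$. We denote the optimal $w$ by $\phi^\circ(x)$.

### 3.3. Definitions

**Definition 3.1 (Robustness).** A map $F$ is $(\delta,L)$-Lipschitz if $\|F(x)-F(x')\|\le L\|x-x'\|$ whenever $\|x-x'\|\le\delta$.

On a convex domain, subdividing segments shows that this is the same as being $L$-Lipschitz.

**Definition 3.2 (Worst-case constants).** Let $\mathcal L_d$ and $\mathcal L_d^\circ$ be the suprema of the Lipschitz constants of $\phi$ and $\phi^\circ$ over all $L$-Lipschitz models.

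Our results use the quantities

$$\tau=2\lambda+e^{-\beta^2/\sigma^2},\qquad N_d=\frac{\sqrt d}{1+\tau d},\qquad \Lambda=\log\Big(e+\frac1\lambda\Big),\qquad \Gamma=\min\Big\{\frac{\beta^2}{\sigma^2},\Lambda\Big\},\qquad \bar\Gamma=1+\Gamma,$$

with $\Lambda=\infty$ when $\lambda=0$. Since $\lambda\ge\tau/3$ or $e^{-\beta^2/\sigma^2}\ge\tau/3$, we always have $\Gamma\le\log(e+3/\tau)$.

## 4. Sharp Robustness of LIME

In this section, we answer the three questions. All proofs are in Appendix A.

### 4.1. LIME without an Intercept

**Theorem 4.1.** *For all parameter values, the following hold.*

*(a) In every dimension,*

$$-\frac{CL}{\sqrt{1+\lambda}}\ \le\ \mathcal L_d-\sqrt{\frac2\pi}\,\frac{L\sqrt d}{1+\tau d}\ \le\ \frac{C}{\sqrt{1+\lambda}}\Big(L\bar\Gamma\sqrt{N_d}+L\bar\Gamma^2+\frac R\sigma\sqrt\Gamma\Big).$$

*(b) The optimal dimension-free constant is*

$$\sup_{d\ge1}\mathcal L_d\ \asymp\ \frac{L}{\sqrt\tau}+\frac R\sigma\sqrt{\frac{\Gamma}{1+\lambda}}.$$

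To read part (a), fix $L>0$, $R$ and $\sigma$, and let $\tau\to0$. For every fixed $\varepsilon\in(0,1)$, uniformly over $\tau^{-\varepsilon}\le d\le\tau^{-2+\varepsilon}$,

$$\mathcal L_d=(1+o(1))\sqrt{\frac2\pi}\,\frac{L\sqrt d}{1+\tau d}.$$

Moreover, $\sup_d\mathcal L_d=(1+o(1))L/\sqrt{2\pi\tau}$. The worst dimension is about $1/\tau$, and for $d\ge\tau^{-2}$ the constant is only $\mathcal O(\log^2(1/\tau))$.

**Connection with the earlier bound.** Part (b) gives $\mathcal L_d\lesssim L/\sqrt\lambda+(R/\sigma)\sqrt\Lambda$, which involves neither $d$ nor $\beta$. It also gives a finite dimension-free bound at $\lambda=0$. The quantity $4\lambda+e^{-\beta^2/\sigma^2}\asymp\tau$ already occurs in the proof of (1), with exponents $-1$ and $-2$. The correct exponent is $-1/2$.

### 4.2. LIME with an Intercept

**Theorem 4.2.** *For all parameter values,*

$$\mathcal L^\circ_d\lesssim\frac{L\bar\Gamma^{1/2}+\min\{L\bar\Gamma^{3/2},\,R\bar\Gamma/\sigma\}}{1+\lambda}.$$

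*For every $\lambda>0$,*

$$\sup_{d,\beta}\mathcal L^\circ_d\asymp\frac{L\Lambda^{1/2}+\min\{L\Lambda^{3/2},\,R\Lambda/\sigma\}}{1+\lambda}.$$

In particular, $\phi^\circ$ is $CL\log^{3/2}(e+1/\lambda)$-Lipschitz for all $d,\beta,R$ and $\sigma$. By Theorem 4.1(b), any such guarantee for $\phi$ is at least of order $L/\sqrt\lambda$.

### 4.3. LIME with Any Masks

In practice, $\nu$ is the empirical distribution of a finite sample. The next result covers every sample, provided that the same masks are used at both inputs.

**Theorem 4.3.** *Let $\lambda>0$, and let $\nu$ be any distribution on $\{0,1\}^d$. Let $\mathcal X$ be any subset of the ball of radius $\beta$ that is closed under masking. If $f:\mathcal X\to[-R,R]$ is $(\delta,L)$-Lipschitz, then $\phi$ is $(\delta,\mathcal L)$-Lipschitz with*

$$\mathcal L=\mu\left(L+\frac{2R}{\sigma}\min\Big\{\frac\beta\sigma,\sqrt{1+\log(e+d/\lambda)}\Big\}\right),\qquad \mu=\min\Big\{\frac1{2\sqrt\lambda},\frac{\sqrt d}{\lambda}\Big\}.$$

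*Conversely, let $\sigma=\lambda=R=1$ and $L=3$. For every odd $d\ge7$ there are $\nu$, $\beta$ and $f$ for which the Lipschitz constant of $\phi$ is $\gtrsim\sqrt{\log d}$.*

This constant is at most $\sqrt dL/\lambda+2\beta R\sqrt d/(\lambda\sigma^2)$, so it implies (1).

## 5. Where the Dimension Enters

This section gives intuition only, and the proofs do not rely on it.

### 5.1. Why the Intercept Matters

Lemma A.1 shows that $\phi=\phi^\circ+c\,\theta$, where $c$ is the optimal intercept and the vector $\theta$ does not depend on the model. Thus, when no intercept is allowed, LIME distributes it among the features. The intercept involves a sum of $d$ slopes, so it can move at speed of order $L\sqrt d$ even when the slope vector moves at speed of order $L$.

The kernel also moves with the input, and one might expect another contribution of order $\sqrt d$. Lemma A.3 shows that the Euclidean Lipschitz condition limits this contribution to order $d^{1/4}$. This is why the leading constant can be identified.

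### 5.2. An Illustrative Example

Let $\tau$ be small, let $x_1\approx\beta$, and let the other coordinates be tiny. Suppose that moving $x_1$ by $\epsilon$ changes the output by $\pm\epsilon L$, with the sign given by the majority of the other mask bits. The other slopes each change by about $\epsilon L\sqrt{8/(\pi d)}$, so the intercept changes by about $\epsilon L\sqrt{2d/\pi}$. The kernel nearly ignores masks that remove the first feature. That feature therefore acts as a substitute intercept and receives a fraction $1/(1+\tau d)$ of the change. This gives the leading term of Theorem 4.1.

## 6. Conclusion

We have replaced the LIME bound of Tan and Tian by optimal dimension-free bounds, and traced the remaining polynomial instability to the missing intercept. Two questions remain open. Theorem 4.1(a) does not give the exact order in an individual dimension when its remainder dominates. We also do not know how many random masks are needed for the polylogarithmic guarantee of Theorem 4.2 to hold.

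## References

Agarwal, S., Jabbari, S., Agarwal, C., Upadhyay, S., Wu, S., and Lakkaraju, H. Towards the unification and robustness of perturbation and gradient based explanations. *ICML*, 2021.

Alvarez-Melis, D. and Jaakkola, T. S. On the robustness of interpretability methods. arXiv:1806.08049, 2018.

Garreau, D. and Mardaoui, D. What does LIME really see in images? *ICML*, 2021.

Garreau, D. and von Luxburg, U. Looking deeper into tabular LIME. arXiv:2008.11092, 2020.

Goldstein, L. Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 38(4):1672–1689, 2010.

Hammer, P. L. and Holzman, R. Approximations of pseudo-Boolean functions; applications to game theory. *Zeitschrift für Operations Research*, 36, 1992.

Khan, Z., et al. Analyzing explainer robustness via probabilistic Lipschitzness of prediction functions. arXiv:2206.12481, 2022.

Lin, C., Covert, I., and Lee, S.-I. On the robustness of removal-based feature attributions. *NeurIPS*, 2023.

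Marichal, J.-L. and Mathonet, P. Weighted Banzhaf power and interaction indexes through weighted approximations of games. *European Journal of Operational Research*, 211, 2011.

McShane, E. J. Extension of range of functions. *Bulletin of the AMS*, 40, 1934.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Ribeiro, M. T., Singh, S., and Guestrin, C. "Why should I trust you?" Explaining the predictions of any classifier. *KDD*, 2016.

Tan, Z. and Tian, Y. Robust explanation for free or at the cost of faithfulness. *ICML*, 2023.

Tan, Z., Tian, Y., and Li, J. GLIME: General, stable and local LIME explanation. *NeurIPS*, 2023.

## A. Proofs

Replacing $f$ by $f(\sigma\,\cdot)$ turns $(L,\beta,\sigma)$ into $(L\sigma,\beta/\sigma,1)$ and multiplies the Lipschitz constants of the explanations by $\sigma$. We therefore assume $\sigma=1$.

We use two published results.

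- **McShane (1934).** A real $L$-Lipschitz function on a subset of a metric space has an $L$-Lipschitz extension to the whole space.
- **Goldstein (2010, Theorem 1.1).** Let $X_i$ be independent and centered, with total variance $\varsigma^2>0$. The $L^1$ distance between the distribution function of $\sum X_i/\varsigma$ and the standard normal one is at most $\varsigma^{-3}\sum\mathbb E|X_i|^3$.

This distance controls expectations of 1-Lipschitz functions. Hence, if all $|X_i|\le m$,

$$\Big|\,\mathbb E\big|\textstyle\sum_i X_i\big|-\sqrt{2/\pi}\,\varsigma\,\Big|\le m.\tag{2}$$

### A.1. Auxiliary Lemmas

For $x\in\mathcal X$, put

$$a_i=x_i^2,\qquad p_i=\frac1{1+e^{-a_i}},\qquad q_i=1-p_i,\qquad D_i=p_iq_i,\qquad \kappa=\lambda\prod_i2p_i,$$

$$t_i=\frac{D_i}{D_i+\kappa},\qquad u_i=\frac{p_i}{D_i+\kappa}=\frac{t_i}{q_i},\qquad S=\sum_ip_iu_i,\qquad\theta=\frac{u}{1+S}.$$

In Sections A.1–A.3, $\mathbb E$ refers to the law $P$ of independent bits $z_i\sim\mathrm{Bern}(p_i)$, and $\xi_i=z_i-p_i$. For $g:\{0,1\}^d\to\mathbb R$, let $\Delta_ig(z)$ be the value of $g$ with $z_i$ set to $1$ minus its value with $z_i$ set to $0$. Define

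$$b_i(g)=\mathbb E\Delta_ig=\frac{\mathbb E[g\xi_i]}{D_i},\qquad v_i=t_ib_i(g),\qquad c=\mathbb Eg-p^\top v=\mathbb E\big[g\,(1-u^\top\xi)\big].$$

**Lemma A.1.** *For $g(z)=f(x\odot z)$, we have $\phi^\circ(x)=v$ and $\phi(x)=v+c\,\theta$.*

*Proof.* We have $2^{-d}\pi_x(z)\prod_i2p_i=P(z)$. The objective is therefore a positive multiple of $\mathbb E(g-w_0-w^\top z)^2+\kappa\|w\|^2$. Since $1,\xi_1,\dots,\xi_d$ are orthogonal, this equals, up to an additive constant,

$$(\mathbb Eg-w_0-p^\top w)^2+\sum_i(D_i+\kappa)(w_i-v_i)^2.$$

If $w_0$ is free, the minimizer is $w=v$. If $w_0=0$, the first-order condition for $y=w-v$ is $y=(c-p^\top y)u$, whose solution is $y=c\,\theta$. □

We split the coordinates into $I=\{i:a_i>1\}$ and its complement $J$, and put

$$K=\sum_i\min\{a_i,1\},\qquad Q=1+K+\Gamma,\qquad\omega=\frac1{1+4\kappa}\le\frac1{1+\lambda}.$$

Then $|I|\le K\le\beta^2$ and $\sum_Ja_i\le K$. For $i\in J$ we have $q_i>1/4$ and $D_i>1/9$.

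**Lemma A.2.** *(i) $t_i\le\omega$, $\ a_it_i\le5\Gamma\omega$, and $|x_i|t_i\le\sqrt{5\Gamma}\,\omega$.*

*(ii) For $0\le j\le4$, we have $\omega K^j\lesssim\Gamma^j/(1+\lambda)$ and $\omega Q^j\lesssim\bar\Gamma^j/(1+\lambda)$.*

*Proof.* (i) The first bound follows from $D_i\le1/4$, and it implies the second when $a_i\le\Gamma$. If $a_i>\Gamma$, then $\Gamma=\Lambda\ge1$, because $a_i\le\beta^2$. In that case

$$a_iD_i\le a_ie^{-a_i}\le\Lambda e^{-\Lambda}\le\Lambda\min\{1,\kappa\},$$

so $a_it_i\le\Lambda/\max\{1,\kappa\}\le5\Lambda\omega$. The third bound is the geometric mean of the first two.

(ii) The first claim is clear if $K\le6\Gamma$. Otherwise $\Gamma=\Lambda\ge1$, because $K\le\beta^2$. As a function of $a_i$, $\log(2p_i)$ is concave and increasing, vanishes at $0$, and exceeds $1/3$ at $1$. Hence

$$\kappa\ge\lambda e^{K/3}\ge\lambda e^\Lambda e^{K/6}=(1+e\lambda)e^{K/6},$$

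and $\omega K^j\lesssim1/(1+\lambda)$. The second claim follows from the first. □

**Lemma A.3.** *Let $\psi:\{0,1\}^d\to\mathbb R$.*

*(i) $\|b_J(\psi)\|\le3\|\psi\|_\infty$ and $\|b(\psi)\|\le3\sqrt{1+K}\,\|\psi\|_\infty$.*

*(ii) If $|\psi(z)-\psi(z')|\le\ell\,\|x\odot(z-z')\|$ for all $z,z'$, then $\|b_J(\psi)\|_1\le2\ell\sqrt K\,d^{1/4}$.*

*Proof.* (i) Bessel's inequality gives $\sum_iD_ib_i(\psi)^2\le\mathbb E\psi^2$, which handles $J$. On $I$, use $|b_i(\psi)|\le2\|\psi\|_\infty$.

(ii) If $K=0$, then $\psi$ is constant. Otherwise let $\rho(z,z')=\sum_ia_i|z_i-z_i'|$. For $\eta>0$, consider the usual infimal convolution

$$\tilde\psi(z)=\min_{z'}\{\psi(z')+\ell\rho(z,z')/\eta\}.$$

Since $\|x\odot(z-z')\|=\sqrt\rho\le\rho/\eta+\eta/4$, we have $0\le\psi-\tilde\psi\le\ell\eta/4$. Also $|\Delta_i\tilde\psi|\le\ell a_i/\eta$. Applying (i) and Cauchy–Schwarz to $\psi-\tilde\psi$ gives

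$$\|b_J(\psi)\|_1\le\ell K/\eta+\tfrac34\ell\eta\sqrt d.$$

Take $\eta=\sqrt K\,d^{-1/4}$. □

**Lemma A.4.** *We have*

$$\|\theta\|\lesssim\sqrt\omega,\qquad \omega\sqrt d\,\|\theta\|\le N_d+C\omega\sqrt Q,\qquad \omega d^{1/4}\|\theta\|\lesssim\sqrt\omega\,\big(\sqrt{N_d}+Q^{1/4}\big).$$

*Proof.* Since $p_i\ge1/2$, we have $\|\theta\|_1\le2$. Also $\theta_i\le1/\kappa$. Thus $\|\theta\|^2\le2\min\{2,1/\kappa\}\lesssim\omega$.

Let $k=|I|$ and $n=|J|$. For $i\in I$ we have $a_i\le\beta^2-(k-1)$ and $2p_i>\sqrt2$. Therefore, for $i\in I$,

$$\frac1{p_iu_i}=e^{-a_i}+\frac{\kappa}{p_i^2}\ge e^{-a_i}+2\lambda\prod_{j\ne i}2p_j\ge2^{(k-1)/2}\tau.$$

It follows that $U:=\|(p_iu_i)_{i\in I}\|\le\sqrt{k2^{1-k}}/\tau\le1/\tau$.

On $I$ we have $u_i=p_iu_i+t_i\le p_iu_i+\omega$. On $J$ we have $u_i\le4\omega$ and $p_iu_i\ge\omega$. Hence $S\ge n\omega+U$, and

$$\|\theta\|\le\frac{U+\omega\sqrt K+4\omega\sqrt n}{1+n\omega+U}\le\frac1{1+\tau\omega n}+\frac{\omega(\sqrt K+4\sqrt n)}{1+\omega n}.$$

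Multiplying by $\omega\sqrt n$ and using $\sqrt n\le n$, we get

$$\omega\sqrt n\,\|\theta\|\le\frac{\omega\sqrt n}{1+\tau\omega n}+\omega(\sqrt K+4).$$

Now $0\le\sqrt d-\sqrt n\le\sqrt K$, $\|\theta\|\le2$, and $y\mapsto\omega y/(1+\tau\omega y^2)$ is $\omega$-Lipschitz. So replacing $n$ by $d$ on both sides costs at most $3\omega\sqrt K$. Since $\omega\sqrt d/(1+\tau\omega d)\le N_d$, the second claim follows.

For the third claim, multiply the second by $\omega\|\theta\|\le2\omega$ and take square roots. □

**Lemma A.5.** *Let $x\in\mathcal X$, and let $g:\{0,1\}^d\to[-L,L]$ vanish whenever $z_1=0$. With $v,c,\theta$ computed from $x$ and $g$, we have $\mathcal L_d\ge\|v+c\,\theta\|$ and $\mathcal L_d^\circ\ge\|v\|$.*

*Proof.* By continuity in $x$, we may assume that $x$ is an interior point with no zero coordinate. Let $x'=x+\epsilon\mathbf e_1$. For every $z$, set $f(x\odot z)=\epsilon g(z)$ and $f(x'\odot z)=0$.

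The two points belonging to one mask coincide if $z_1=0$, and are at distance $\epsilon$ otherwise. Points belonging to different masks stay a positive distance apart as $\epsilon\to0$. So for small $\epsilon$, the function $f$ is well defined, $L$-Lipschitz and bounded by $R$ on this finite set. Extend it by McShane's theorem and truncate it to $[-R,R]$.

By Lemma A.1, both explanations vanish at $x'$, while $\phi(x)=\epsilon(v+c\,\theta)$ and $\phi^\circ(x)=\epsilon v$. □

### A.2. Proof of Theorem 4.2

**Upper bound.** Let $x$ move along a segment of $\mathcal X$ with unit velocity $h$, and let $g(z)=f(x\odot z)$. A dot denotes the derivative along the segment. Each $g(z)$ is $L$-Lipschitz along the segment, and both explanations are linear in $g$ with coefficients smooth in $x$. They are thus absolutely continuous. It suffices to bound their derivatives at points where all $\dot g(z)$ exist, and there $\|\dot g\|_\infty\le L$.

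Direct differentiation gives $\dot a_i=2x_ih_i$, $\ \dot p_i=D_i\dot a_i$, and

$$\dot\kappa=\gamma\kappa\quad\text{with}\quad\gamma=\sum_iq_i\dot a_i,\qquad\quad \dot t_i=t_i(1-t_i)\big((q_i-p_i)\dot a_i-\gamma\big).\tag{3}$$

Both $4a_iq_i^2$ and $2a_iD_i$ are at most $\min\{a_i,1\}$. Cauchy–Schwarz therefore yields

$$\sum_i|\dot p_i|\le\sum_iq_i|\dot a_i|\le\sqrt K,\qquad\sum_i|x_i\dot p_i|\le\sqrt K.\tag{4}$$

Let $G=\sum_j\dot p_j\Delta_jg$. Since $|\Delta_jg|\le\min\{2R,L|x_j|\}$, (4) gives $\|G\|_\infty\le\sqrt K\min\{2R,L\}$.

Differentiating the product measure shows that $\mathbb Eg$ has derivative $\mathbb E[\dot g+G]$. The operators $\Delta_i$ commute, so $b_i(g)$ likewise has derivative $b_i(\dot g+G)$. By (3) and (4),

$$\dot v_i=t_ib_i(\dot g)+t_ib_i(G)+\dot t_ib_i(g),\qquad|\dot t_ib_i(g)|\le\big(2|x_ih_i|+\sqrt K\big)|v_i|.\tag{5}$$

Put $M=\min\{R,L\sqrt{\bar\Gamma}\}$. From $|v_i|\le t_i\min\{2R,L|x_i|\}$ and Lemma A.2(i),

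$$|v_i|\lesssim\omega M,\qquad|x_iv_i|\lesssim\omega M\sqrt{\bar\Gamma}.\tag{6}$$

Lemma A.3(i) and $|b_i(g)|\le L|x_i|$ give $\|v_J\|\le\omega\min\{3R,L\sqrt K\}$. Together with (6) on $I$, this shows $\|v\|\lesssim\omega M\sqrt Q$.

We bound the first two terms of $\dot v$ in (5) by Lemma A.3(i), and the third by the estimates just obtained. This gives

$$\|\dot v\|\lesssim\omega\big(L\sqrt Q+MQ\big).\tag{7}$$

Lemma A.2(ii) now yields the first claim. Since $\bar\Gamma\le2\Lambda$, it also yields the upper bound in the second.

**Lower bound.** Let $k=\max\{1,\lfloor\log_8(1/\lambda)\rfloor\}$, so that $k\asymp\Lambda$ and $8^k\lambda\le1+8\lambda$. We take $\beta$ large enough for the points below to be interior.

First take $d=k$, all $a_i=\log k$, and $g=L\prod_iz_i$. Then $p_i=k/(k+1)$, so $b_i(g)\ge L/e$ and

$$\kappa/D_i\le4k2^k\lambda\le8^k\lambda\le1+8\lambda.$$

Lemma A.5 gives $\mathcal L_k^\circ\gtrsim L\sqrt k/(1+\lambda)$. If $\lambda>1/8$, then $\Lambda\asymp1$ and we are done.

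Now let $\lambda\le1/8$. Put $\kappa_0=\lambda\big(4e/(1+e)\big)^k\le(3/8)^k$ and $a=\log(1/\kappa_0)\gtrsim k$. Take $d=2k$, with $x_i=\sqrt a$ for $i\le k$ and $x_i=1$ for $i>k$.

For $i\le k$ we have $p_i=p_1=1/(1+\kappa_0)$, $\ D_i=\kappa_0p_1^2$ and $\kappa=\kappa_0p_1^k$. Since $k\kappa_0\le1$, we have $p_1^k\ge1/e$, and hence $t_i(1-t_i)\gtrsim1$. Define

$$f(y)=\max\big\{0,\ m-L\|(y_i-\sqrt a)_{i\le k}\|\big\},\qquad m=\min\{R,L\sqrt a\}.$$

Increase each of the last $k$ coordinates of $x$ at speed $1/\sqrt k$. Then $g=m\prod_{i\le k}z_i$ stays fixed, and $\gamma=2\sqrt k/(1+e)$. By (3), for $i\le k$,

$$|\dot v_i|=t_i(1-t_i)\,\gamma\,m\,p_1^{k-1}\gtrsim m\sqrt k.$$

Thus $\mathcal L_{2k}^\circ\gtrsim mk\gtrsim\min\{R\Lambda,L\Lambda^{3/2}\}$. □

### A.3. Proof of Theorem 4.1

**Upper bound in (a).** We keep the setting of the upper bound in Section A.2. By Lemma A.1,

$$\|\dot\phi\|\le\|\dot v\|+|c|\,\|\dot\theta\|+|\dot c|\,\|\theta\|.\tag{8}$$

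Since $M\le L\sqrt Q$, (7) gives $\|\dot v\|\lesssim\omega LQ^{3/2}$.

*The second term of (8).* By (4) and Lemma A.2(i),

$$\Big|\frac{\dot u_i}{u_i}\Big|=\big|q_i\dot a_i-t_i(q_i-p_i)\dot a_i-(1-t_i)\gamma\big|\lesssim\sqrt K+\sqrt\Gamma,\qquad\Big|\frac{\dot p_i}{p_i}\Big|\le\sqrt K.$$

Hence $|\dot S|\lesssim(\sqrt K+\sqrt\Gamma)S$ and $\|\dot\theta\|\lesssim(\sqrt K+\sqrt\Gamma)\|\theta\|$. Using Lemma A.3(ii) on $J$ and (6) on $I$,

$$|c|\le R+\|v\|_1\le R+C\omega L\big(\sqrt Q\,d^{1/4}+Q^{3/2}\big).$$

Therefore

$$|c|\,\|\dot\theta\|\lesssim\Big(R(\sqrt K+\sqrt\Gamma)+LQ^2+\omega LQd^{1/4}\Big)\|\theta\|.\tag{9}$$

*The third term of (8).* We have

$$\dot c=\mathbb E[\dot g+G]-\dot p^\top v-\sum_{i\in I}p_i\dot v_i-\sum_{i\in J}p_i\dot v_i.$$

By (4) and $|v_i|\le L|x_i|$, the first two terms together have absolute value at most $L(1+2\sqrt K)$. The sum over $I$ has absolute value at most $\sqrt K\|\dot v\|\lesssim LQ^2$.

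Let $Y=\sum_{i\in J}u_i\xi_i$. By (5), the sum over $J$ differs from $\mathbb E[\dot gY]$ by at most

$$\omega\|b_J(G)\|_1+(2+\sqrt K)\,\omega\|b_J(g)\|_1.$$

The hypothesis of Lemma A.3(ii) holds for $g$ with $\ell=L$. It therefore holds for each $\Delta_jg$ with $\ell=2L$, and by (4) for $G$ with $\ell=2L\sqrt K$. So the last display is $\lesssim\omega LQd^{1/4}$.

The summands of $Y$ are bounded by $4\omega$. Since $e^a\le1+2a$ on $[0,1]$,

$$\operatorname{Var}Y=\sum_{i\in J}t_i^2e^{a_i}\le\omega^2(d+2K).$$

We apply (2) in $|\mathbb E[\dot gY]|\le L\,\mathbb E|Y|$ and collect terms:

$$|\dot c|\le\sqrt{2/\pi}\,L\omega\sqrt d+C\big(LQ^2+\omega LQd^{1/4}\big).\tag{10}$$

Substituting (9) and (10) into (8) and using Lemma A.4, we obtain

$$\|\dot\phi\|\le\sqrt{2/\pi}\,LN_d+C\sqrt\omega\,\Big(LQ\sqrt{N_d}+LQ^2+R(\sqrt K+\sqrt\Gamma)\Big).$$

Lemma A.2(ii) with $j\in\{1,2,4\}$ completes the upper bound.

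**Lower bound in (a).** Apply Lemma A.5 with $x=\beta\mathbf e_1$ and

$$g=Lz_1\operatorname{sign}(W),\qquad W=\sum_{i\ge2}(2z_i-1),$$

where $\operatorname{sign}(0)=0$. Here $\kappa=2\lambda p_1$, and $p_i=1/2$ and $u_i=2\omega$ for $i\ge2$. Since $W$ is symmetric and independent of $z_1$, we get $v_1=0$ and $c=-L\omega p_1\mathbb E|W|$. Moreover,

$$\frac1{p_1u_1}=e^{-\beta^2}+2\lambda(1+e^{-\beta^2})\le(1+2\lambda)\tau,\qquad p_1\theta_1\ge\frac{p_1u_1}{p_1u_1+d}\ge\frac1{(1+2\lambda)(1+\tau d)}.$$

We also have $\omega\ge1/(1+8\lambda)$, and (2) gives $\mathbb E|W|\ge\sqrt{2d/\pi}-2$. Put $\alpha=1/((1+2\lambda)(1+8\lambda))$. The first coordinate of $v+c\,\theta$ shows that

$$\mathcal L_d\ge\alpha L\big(\sqrt{2/\pi}\,N_d-2\big).$$

This is the claim if $\lambda=0$. If $\lambda>0$, then $1-\alpha\le\min\{1,10\lambda\}$ and $N_d\le1/(2\sqrt\tau)\le1/\sqrt{8\lambda}$. So $(1-\alpha)N_d$ and $\alpha$ are both $\lesssim(1+\lambda)^{-1/2}$, and the claim follows.

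**Upper bound in (b).** We have $N_d\le1/(2\sqrt\tau)$ and $\bar\Gamma\sqrt{N_d}\le\bar\Gamma^2+N_d$. By (a), it remains to show that $\bar\Gamma^2/\sqrt{1+\lambda}\lesssim\tau^{-1/2}$. For $\tau\le1$, this follows from $\Gamma\le\log(e+3/\tau)$. For $\tau>1$, it follows from $\bar\Gamma\lesssim1$ and $\tau\le2(1+\lambda)$.

**Lower bound in (b), first term.** Apply Lemma A.5 with $x=0$, $g=Lz_1$ and $d=\lceil1+4\lambda\rceil$, so that $d\omega\ge1$. The coordinates of $v+c\,\theta$ sum to

$$L\Big(\omega+(1-\omega)\frac{d\omega}{1+d\omega}\Big)\ge\frac L2.$$

Hence $\sup_d\mathcal L_d\gtrsim L/\sqrt{1+\lambda}$. If $\tau>1$, then $1+\lambda\le2\tau$ and this suffices.

If $\tau\le1$, then $d=\lceil1/\tau\rceil$ gives $N_d\ge1/(3\sqrt\tau)$. Part (a) then yields

$$\frac L{\sqrt\tau}\lesssim\sup_d\mathcal L_d+\frac L{\sqrt{1+\lambda}}\lesssim\sup_d\mathcal L_d.$$

**Lower bound in (b), second term.** Take $f\equiv R$, so that $\phi=R\theta$, and put $a=\Gamma/3$. It suffices to find an interior point and a unit direction with $\|\dot\theta\|\gtrsim\sqrt{a/(1+\lambda)}$.

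*Case $\lambda\le1$.* Take $d=2$, $x=(\sqrt a,\sqrt a)$ and $h=(1,-1)/\sqrt2$. By symmetry $\dot S=0$. Since $u_1=1/(q_1+4\lambda p_2)$,

$$\dot\theta_1=\frac{u_1^2(1+4\lambda)D_1\sqrt{2a}}{1+2p_1u_1}.$$

From $a\le\Lambda$ we get $\lambda e^a\le1+e\lambda\le4$, so $q_1\ge\lambda/8$ and $u_1\ge1/(33q_1)$. Thus $u_1D_1\gtrsim1$ and $u_1/(1+2p_1u_1)\gtrsim1$, which gives $\dot\theta_1\gtrsim\sqrt a$.

*Case $\lambda>1$.* Here $a<1$. Take $n=\lceil\lambda\rceil$, $d=n+1$, $x=\sqrt a\,\mathbf e_1$ and $h=\mathbf e_1$. For $i\ge2$,

$$\theta_i=\frac2V,\qquad V=n+\Big(1+\frac{p_1}{q_1+2\lambda}\Big)(1+8\lambda p_1).$$

We have $V\lesssim\lambda$. Both factors in the product are increasing in $x_1$, so $\dot V\ge8\lambda\dot p_1\gtrsim\lambda\sqrt a$. Therefore $\|\dot\theta\|\gtrsim\sqrt{na}/\lambda\ge\sqrt{a/\lambda}$. □

### A.4. Proof of Theorem 4.3

**Upper bound.** In this section, $\mathbb E$ refers to $\nu$. Take two distinct inputs at distance at most $\delta$. Move $x$ from one to the other at unit speed, and interpolate $g(z)$ linearly between its two endpoint values. Then $|g|\le R$ and $|\dot g|\le L$, even if the segment leaves $\mathcal X$.

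Put $y(z)=\|x-x\odot z\|^2$, so that $\pi_x=e^{-y}$, $\ y\le\beta^2$ and $|\dot y|\le2\sqrt y$. Let $w$ be the LIME minimizer for these weights and the data $g$, and let $r=g-w^\top z$.

Let $X:\mathbb R^d\to L^2(\pi_x\nu)$ send a vector $w$ to the function $w^\top z$, and let $A=(X^*X+\lambda\,\mathrm{Id})^{-1}X^*$. Then $w=Ag$. The singular values $s$ of $X$ are at most $\sqrt d$, so

$$\|A\|=\max_s\frac s{s^2+\lambda}\le\mu.$$

Differentiating the normal equation $\mathbb E[\pi_xrz]=\lambda w$ gives $\dot w=A(\dot g-\dot y\,r)$. Hence

$$\|\dot w\|\le\mu\Big(L+2\sqrt{\mathbb E[ye^{-y}r^2]}\Big).$$

Comparing the objective at $w$ and at $0$ shows that $\mathbb E[e^{-y}r^2]\le R^2$. In particular, $\mathbb E[ye^{-y}r^2]\le\beta^2R^2$.

Next let $T=\log(e+d/\lambda)$. Since $\|w\|\le R/(2\sqrt\lambda)$, we have $r^2\le R^2(2+d/(2\lambda))\le R^2e^T$. The inequality $ye^{-y}\le Te^{-y}+e^{-T}$ then gives $\mathbb E[ye^{-y}r^2]\le(T+1)R^2$. Integrating along the segment proves the upper bound.

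**Lower bound.** Write $d=2n+3$ with $n\ge2$. Take $\beta^2=3+\log n$ and the model

$$f(x)=1-2\min\{1,|x_2-x_3|\}.$$

At inputs $x=(x_1,1,1,0,\dots,0)$, we have $g(z)=\chi:=(2z_2-1)(2z_3-1)$.

Masks have the form $(z_1,z_2,z_3,\zeta,\mathbf 1-\zeta)$ with $\zeta\in\{0,1\}^n$. Let $\nu$ be the equal mixture of the following two laws.

1. Set $z_1=1$, and let $z_2,z_3$ be independent $\mathrm{Bern}(1/(1+e))$ bits. Given them, let the signs $2\zeta_i-1$ be independent with mean $\chi/\sqrt n$.
2. Set $(z_1,z_2,z_3)=(0,1,1)$, and let $\zeta$ be uniform on $\{\mathbf 0,\mathbf 1\}$.

After weighting by $\pi_x$, the first component has mass $m=2/(1+e)^2$, and $(z_2,z_3)$ is uniform within it. The second component has mass $e^{-x_1^2}/2$.

Let $\mathbf m=(0,0,0,\mathbf 1,-\mathbf 1)/\sqrt{2n}$ and $Z=\mathbf m^\top z$. Given $(z_1,z_2,z_3)$, the mean of $Z$ is $\chi/\sqrt2$ in the first component and $0$ in the second. Hence $\mathbb E[\pi_xZ]=0$, and $\mathbb E[\pi_xZz_j]=0$ for $j\le3$.

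These identities and the exchangeability of the $\zeta_i$ show that the unit vector $\mathbf m$ is an eigenvector of $\mathbb E[\pi_xzz^\top]$. Therefore

$$\mathbf m^\top\phi(x)=\frac{\mathbb E[\pi_x\chi Z]}{1+\mathbb E[\pi_xZ^2]}=\frac{m/\sqrt2}{1+m\big(1-\frac1{2n}\big)+\frac n4e^{-x_1^2}}.$$

At $x_1=\sqrt{\log n}$, the derivative of this expression in $x_1$ is $\asymp\sqrt{\log n}\asymp\sqrt{\log d}$. □
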